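\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}

\title{What a Few Passes Compute:\\ A Scaling Law for MUD on Power-Law Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MUD optimizer replaces Muon's Newton--Schulz iteration by one or two triangular solves. Its
convergence theorem concerns nearly orthonormal inputs, while momentum matrices have rapidly
decaying spectra. We determine what a given number of passes computes on a matrix with $k$
independent Gaussian rows and covariance eigenvalues $j^{-\alpha}$, $\alpha>1$. Up to
subpolynomial factors, $p$ passes leave a plateau of $k^{1-(1-1/\alpha)^p}$ equal singular values,
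followed by the original power law. This is proved for MUD1 and MUD2 as published, and for every
$p$ when the row normalization has a relative floor. With the floor, $O(\log\log k)$ passes whiten
\emph{every} matrix with such singular values to a fixed mean-square accuracy. This order is
sharp, and Newton--Schulz needs $\Omega(\log k)$ steps. We also show that one pass acts as a
band-pass filter, and that its value as a descent direction changes character at $\alpha=2$. For
$\alpha<2$ it is within a factor $k^{0.086}$ of the polar factor. For $\alpha>2$ it is
polynomially better than the exact Cholesky whitening that it approximates.
\end{abstract}

\noindent\textbf{Keywords:} MUD, Muon, whitening, scaling laws, Kaczmarz method

\section{Introduction}

Several recent optimizers for Transformers flatten the singular values of each momentum matrix
before taking a step. Muon \citep{jordan} does so with a short polynomial iteration for the polar
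factor, which is the steepest-descent direction in the spectral norm \citep{bernstein}. Optimal
polynomials for this purpose are known \citep{amsel}. \citet{mud} proposed a cheaper operator, MUD,
which normalizes the rows, solves a system with the lower triangle of their Gram matrix, and
normalizes again. They prove that repeated passes converge quadratically when the Gram matrix is
close to the identity. In their training runs, one pass is usually the best choice and two passes
are sometimes better.

The inputs that arise in training are far from that local regime. Gradient and momentum spectra are
strongly anisotropic \citep{huang,magakyan}, and power laws are a standard model for anisotropy in
the analysis of Muon \citep{paquette}. For Newton--Schulz, the output spectrum is simply a known
polynomial of the input spectrum. MUD has no such description, since it depends on the row order,
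changes the singular vectors, and rescales each row differently. This paper asks how much of a
power-law spectrum $p$ passes actually flatten, and which directions receive the update.

The closest earlier ideas concern the Kaczmarz method. Gauss--Seidel on a Gram matrix is a Kaczmarz
sweep \citep{bjorck}, and the unnormalized rows after one pass form the auxiliary sequence of
\citet{kwapien}. Mean-square rates for noiseless stochastic gradient and Kaczmarz iterations under
power laws are known \citep{berthier,varre,desa}, and our treatment of the first pass uses the
bias--variance decomposition from that literature. Those results concern one sweep over sampled
data. They do not cover later passes, whose rows are dependent and have been renormalized. The
determinant was used to measure the progress of a pairwise orthogonalization process by
\citet{shah}, and it plays that role in part of our argument. Rational iterations \citep{qdwh} and
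shifted CholeskyQR \citep{fukaya} orthogonalize in very few steps, but each step requires a matrix
factorization, which is the cost that MUD is designed to avoid.

Section~\ref{sec:setting} defines the iteration and the input model. Section~\ref{sec:analysis}
proves the main result (Theorem~\ref{th:law}): with $r_p=k^{1-(1-1/\alpha)^p}$, the output $Q_p$
of $p$ passes satisfies
\[
\sigma_j^2(Q_p)\ \approx\ \frac{k}{r_p}\min\Big\{1,\Big(\frac{r_p}{j}\Big)^{\alpha}\Big\}.
\]
For example, when $\alpha=2$ the stable rank is bounded for the input and then grows through
$k^{1/2},k^{3/4},k^{7/8},\dots$. For $p\ge3$ our proof requires a floor in the row normalization.
Corollary~\ref{cor:passes} deduces that the floored iteration whitens in $\Theta(\log\log k)$
passes, with an upper bound that uses no randomness. Section~\ref{sec:one} identifies the
directions favored by one pass and compares its descent value with those of polar and Cholesky
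whitening (Theorem~\ref{th:one}).

\section{MomentUm Decorrelation and power-law inputs}\label{sec:setting}

\subsection{The iteration}

Let $M\in\mathbb{R}^{k\times d}$, $k\le d$, have full row rank. Rows are written as lower-case
column vectors, $M_{\le n}$ denotes the first $n$ rows, and $\|\cdot\|$ is the Euclidean or
spectral norm. Fix $\eta\in[0,1/32]$, set $Z_0=M$, and for $s\ge0$ define
\begin{equation}\label{eq:mud}
\begin{gathered}
a_s=\|Z_s\|_F^2/k,\qquad
\delta_{s,i}=\max\{\|z_{s,i}\|^2,\varepsilon_s\},\qquad
q_{s,i}=z_{s,i}/\sqrt{\delta_{s,i}},\\
T_s=I+\operatorname{stril}(Q_sQ_s^T),\qquad Z_{s+1}=T_s^{-1}Q_s .
\end{gathered}
\end{equation}
Here $\operatorname{stril}$ is the strictly lower triangular part, and the output of $p$ passes is
$Q_p$.

If $\eta=0$ we set $\varepsilon_s=0$. This is MUD$p$ as implemented by \citet{mud}, in exact
arithmetic and with the guard against division by zero removed. If $\eta>0$, then $\varepsilon_s$
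is the largest integer power of two not exceeding $\eta a_s$, and we call the iteration
\emph{floored}. The floor keeps an unusually short row from being amplified much more than an
average row. It costs $O(k)$ additional operations per pass, and if it is never reached, the two
iterations agree.

\subsection{The input model}

In the \emph{Gaussian model}, the rows $m_1,\dots,m_k$ are independent $N(0,\Sigma)$ vectors, where
$\Sigma=\operatorname{diag}(j^{-\alpha})_{j\le d}$ and $\alpha>1$. Taking $\Sigma$ diagonal loses no
generality, because \eqref{eq:mud} commutes with orthogonal maps on the right. For instance, the
gradient of $\frac12\operatorname{tr}(W\Sigma^{1/2}W^T)$ at a standard Gaussian $W$ has exactly
this law. Put
\[
\beta=1-1/\alpha,\qquad r_p=k^{1-\beta^p},\qquad \ell_p=r_p^{1-\alpha},\qquad
\phi_p(j)=\min\{k/r_p,\ kj^{-\alpha}/\ell_p\}.
\]
Thus $\phi_p$ is the profile displayed in the introduction, and
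\begin{equation}\label{eq:ell}
\ell_0=1,\qquad r_p^\alpha=k/\ell_{p-1},\qquad
\ell_p=(\ell_{p-1}/k)^\beta=\ell_{p-1}r_p/k=k^{-\beta-\dots-\beta^p}.
\end{equation}

Constants $0<c<1<C$ depend only on $\alpha$ and $\eta$ and may change between occurrences. All
limits are as $k\to\infty$, uniformly in $d\ge k$. An event holds with overwhelming probability
(w.o.p.) if it fails with probability $O(k^{-D})$ for every $D$. We write $X\prec Y$ if, for every
$\gamma>0$, $X\le k^\gamma Y$ w.o.p., uniformly in any indices. We write $X\approx Y$ if
$X\prec Y\prec X$. If $Y\ge k^{-C}$ is deterministic and $X\ge0$ has polynomially bounded moments,
then $X\prec Y$ implies $\E X^N\le k^{o(1)}Y^N$ for each fixed $N$, by Cauchy--Schwarz on the
exceptional event.

For $m\sim N(0,\Sigma)$ and deterministic matrices $B\succeq0$ and $F$, the usual $\chi^2$ tail
bounds give
\begin{equation}\label{eq:chi}
m^TBm\prec\operatorname{tr}(B\Sigma),\qquad
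\Pr\Big(\|Fm\|^2<\tfrac R2\,\sigma_R^2(F\Sigma^{1/2})\Big)\le e^{-R/16}.
\end{equation}
Taking $B=F=I$ and $R=\lceil\log^3k\rceil$ shows that $\|m_i\|^2\approx1$. Let $P_R$ project onto
the coordinates $R<j\le2R$, and call an integer $R$ \emph{admissible} if $\log^3k\le R\le k/2$.
Write $g=\det(MM^T)^{1/k}$.

\begin{proposition}[Gaussian estimates]\label{prop:gauss}
In the Gaussian model, w.o.p., for all $j,n\le k$ and all admissible $R$,
\[
\|M\|^2\ge ck,\qquad \sigma_j^2(M)\le Ckj^{-\alpha},\qquad g\ge ck^{1-\alpha},\qquad
\|M_{\le n}P_R\|^2\le C(n+R)R^{-\alpha}.
\]
\end{proposition}
\begin{proof}
The first column of $M$ gives the first bound. For $0\le t\le k$, the squared Frobenius norm of the
columns beyond $t$ is a weighted sum of $\chi_k^2$ variables. It exceeds $2k\sum_{l>t}l^{-\alpha}$
with probability at most $e^{-ck}$. By Eckart--Young it is at least $(j-t)\sigma_j^2(M)$, and
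$t=\lfloor j/2\rfloor$ gives the second bound.

Next, $MM^T\succeq k^{-\alpha}\Xi\Xi^T$ for a standard Gaussian $k\times k$ matrix $\Xi$, and
$\det(\Xi\Xi^T)$ is a product of independent variables $\chi_1^2,\dots,\chi_k^2$. Since
$\E(\chi_l^2)^{-1/4}\le Cl^{-1/4}$, Markov's inequality gives $\det(\Xi\Xi^T)\ge c^kk!$ with
probability at least $1-e^{-k}$. This is the third bound. The last follows because a standard
Gaussian $n\times R$ matrix has norm at most $\sqrt n+2\sqrt R$ with probability at least
$1-e^{-R/2}$.
\end{proof}

\section{A scaling law for MUD}

\subsection{Projections and row scales}

The triangular solve can amplify no direction by more than a factor of two. Any larger gain must
therefore come from the row normalizations, and we track their cumulative effect. This subsection
holds for every input of full row rank. Its first statement is essentially classical
\citep{bjorck,kwapien}.

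\begin{proposition}[A pass as a Kaczmarz sweep]\label{prop:sweep}
We have $\|T_s^{-1}\|\le2$ and $\|Z_{s+1}\|\le1$. The contraction
$\Pi_{s,i}=(I-q_{s,1}q_{s,1}^T)\cdots(I-q_{s,i-1}q_{s,i-1}^T)$ satisfies
\[
z_{s+1,i}=\Pi_{s,i}q_{s,i},\qquad \|(I-\Pi_{s,i})v\|\le\|(Q_s)_{\le i}\,v\|\quad\text{for all }v.
\]
\end{proposition}
\begin{proof}
Write $Q=Q_s$, $Z=Z_{s+1}$ and $T=T_s=I+L$. The rows of $Q$ have norm at most one, so
$I+L+L^T\succeq QQ^T$. Hence $T+T^T\succeq I$ and $TT^T\succeq QQ^T$, which give the two norm
bounds. Telescoping gives $I-\Pi_i=\sum_{l<i}(\Pi_lq_l)q_l^T$. Applying this to $q_i$ shows that the
vectors $\Pi_iq_i$ obey the forward substitution for $TZ=Q$. Thus $z_i=\Pi_iq_i$ and
$I-\Pi_i=Z_{<i}^TQ_{<i}$, and the last claim follows from $\|Z\|\le1$.
\end{proof}

Define $Y_{0,i}=I$ and $Y_{s+1,i}=\Pi_{s,i}Y_{s,i}$, together with the scales
\[
\nu_{s,i}=\prod_{l=0}^s\delta_{l,i},\qquad
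\bar\nu_s=\Big(\prod_{i=1}^k\nu_{s,i}\Big)^{1/k},\qquad
\omega_s(n)=\prod_{l=0}^s\min_{i\le n}\delta_{l,i},\qquad \omega_s=\omega_s(k).
\]
Empty products equal one. Clearly $\omega_s\le\bar\nu_s$. Since $\delta_{l,i}\le1$ for $l\ge1$, the
scale $\omega_s(n)$ is nonincreasing in $s\ge0$. Proposition~\ref{prop:sweep} gives
\begin{gather}
q_{s,i}=\nu_{s,i}^{-1/2}\,Y_{s,i}m_i,\qquad z_{s+1,i}=\nu_{s,i}^{-1/2}\,Y_{s+1,i}m_i,\label{eq:rows}\\
\|(Q_s)_{\le n}\,v\|^2\le\frac{4^s}{\omega_s(n)}\,\|M_{\le n}v\|^2\quad\text{for all }v.\label{eq:gain}
\end{gather}
For \eqref{eq:gain}, note that $Q_s$ is obtained from $M$ by $s$ lower triangular solves and $s+1$
diagonal scalings. As $\det T_l=1$, Hadamard's inequality also gives
\begin{equation}\label{eq:det}
g/\bar\nu_s=\det(Q_sQ_s^T)^{1/k}\le1 .
\end{equation}

\begin{proposition}[A scalar recursion]\label{prop:scalar}
Let $\Psi(x)=\frac1k\sum_j\min\{x,\sigma_j^2(M)\}$, $\psi_0=a_0$ and $\psi_{s+1}=\Psi(\psi_s)$. For
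$s\ge0$,
\[
\omega_s\le\omega_{s-1}a_s,\qquad \bar\nu_s\le(1+\eta)\bar\nu_{s-1}a_s,\qquad
\omega_sa_{s+1}\le4^{s+1}\Psi(4^{-s}\omega_s),\qquad \omega_s\le4^s\psi_s .
\]
If $\eta>0$, then also $\omega_s\ge\frac\eta2\,\omega_{s-1}a_s$ and
$\bar\nu_s\le(4/\eta)^{s+1}\omega_s$.
\end{proposition}
\begin{proof}
The numbers $\delta_{s,1},\dots,\delta_{s,k}$ have minimum in $[\eta a_s/2,\,a_s]$. Their arithmetic
mean, and hence their geometric mean, is at most $(1+\eta)a_s$. This proves the first two
inequalities and both claims for $\eta>0$. By Proposition~\ref{prop:sweep} and \eqref{eq:gain},
\[
\sigma_j^2(Z_{s+1})\le\min\{1,\ 4^{s+1}\sigma_j^2(M)/\omega_s\}.
\]
Summing over $j$ and using that $\Psi$ is nondecreasing gives the third inequality. The fourth
follows from the first and third by induction.
\end{proof}

If $\sigma_j^2(M)\le Ckj^{-\alpha}$, then comparison of the sum with an integral, followed by
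induction using \eqref{eq:ell} and $\beta<1$, gives
\begin{equation}\label{eq:psi}
\Psi(x)\le C(x/k)^\beta,\qquad \psi_s\le C\ell_s\quad\text{for all }s\ge0.
\end{equation}

\subsection{Analysis}\label{sec:analysis}

We now show that this recursion is sharp in the Gaussian model. Proposition~\ref{prop:survive}
bounds the rows from below by finding a band of directions that no pass has yet removed.
Proposition~\ref{prop:first} bounds every row from above after the first pass.
Theorem~\ref{th:law} gives the scaling law, and Corollary~\ref{cor:passes} counts passes.

\begin{proposition}[Weak directions survive]\label{prop:survive}
There is a constant $C_0$ such that the following holds w.o.p.\ in the Gaussian model. For all
$0\le s\le\log k$, all $i\le k$ and all admissible $R$,
\[
R^\alpha\omega_s(i)\ge C_04^s(i+R)\quad\Longrightarrow\quad\|P_RY_{s+1,i}m_i\|^2\ge cR^{1-\alpha}.
\]
\end{proposition}
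\begin{proof}
Write $Y=Y_{s+1,i}$. Then $I-Y=\sum_{l=0}^s\Pi_{s,i}\cdots\Pi_{l+1,i}(I-\Pi_{l,i})$. If the
hypothesis holds and $C_0$ is large, Propositions~\ref{prop:gauss} and~\ref{prop:sweep} and
\eqref{eq:gain} give
\[
\|(I-Y)P_R\|\le\sum_{l=0}^s\|(Q_l)_{\le i}P_R\|
\le2^{s+1}\omega_s(i)^{-1/2}\|M_{\le i}P_R\|\le\tfrac12 .
\]
Testing on the range of $P_R$ yields $\sigma_R(P_RY\Sigma^{1/2})\ge\frac12(2R)^{-\alpha/2}$. It
therefore suffices to show that w.o.p., for all $s,i,R$ in the stated ranges,
\begin{equation}\label{eq:ball}
\|P_RYm_i\|^2\ge\tfrac R2\,\sigma_R^2(P_RY\Sigma^{1/2}).
\end{equation}

Suppose that \eqref{eq:mud} is run with a deterministic sequence of floors. Then $Y$ depends only
on $m_1,\dots,m_{i-1}$. Conditioning on these rows and using \eqref{eq:chi}, each instance of
\eqref{eq:ball} fails with probability at most $e^{-(\log^3k)/16}$. This settles the case $\eta=0$.

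For $\eta>0$, work on the event of Proposition~\ref{prop:gauss}, where $a_l\le C$ and
$\omega_{l-1}\le C$ for all $l\ge0$. For $l\le\log k$, Proposition~\ref{prop:scalar} and
\eqref{eq:det} give
\[
C\ge\varepsilon_l\ge\frac{\eta\,\omega_l}{2\omega_{l-1}}\ge c^{l+1}g\ge2^{-k}.
\]
The floors are powers of two, so they form one of at most $(2k)^{1+\log k}=e^{O(\log^2k)}$
deterministic sequences. A union bound over these sequences proves \eqref{eq:ball}.
\end{proof}

When $\eta=0$, each row of the first pass is a randomized Kaczmarz iterate. Let $u_0,u_1,\dots$ be
independent copies of $u=m/\|m\|$, where $m\sim N(0,\Sigma)$. Let $y_0\sim N(0,\Sigma)$ be
independent of them, and set $y_{t+1}=(I-u_tu_t^T)y_t$. Writing $x_i=Y_{1,i}m_i$, we have
$\nu_{1,i}=\|x_i\|^2$, and $(m_{n+1},x_{n+1})$ has the law of $(y_0,y_n)$.

By sign symmetry, $H=\E uu^T$ is diagonal, with entries $h_j$. Since $\|m\|^2$ dominates a multiple
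of a $\chi^2_{10}$ variable, $\E\|m\|^{-8}\le C$. H\"older's inequality now gives
\begin{equation}\label{eq:H}
cj^{-\alpha}\le h_j\le Cj^{-\alpha},\qquad \E(u^Tv)^2(u^Ty)^2\le C(v^THv)(y^THy)
\end{equation}
for fixed $v$ and $y$. For the lower bound, use $(\E|e_j^Tm|)^2\le h_j\,\E\|m\|^2$. With $A=I-H$,
\begin{equation}\label{eq:duhamel}
y_n=A^ny_0+\sum_{t<n}A^{n-1-t}\zeta_t,\qquad \zeta_t=(H-u_tu_t^T)y_t,
\end{equation}
and the $\zeta_t$ are martingale differences.

\begin{proposition}[Row norms after one pass]\label{prop:first}
In the Gaussian model with $\eta=0$, $\nu_{1,i}\approx i^{-\beta}$ for $1\le i\le k$.
\end{proposition}
\begin{proof}
Fix a small $\gamma>0$. Since $\omega_0(i)\succ1$, Proposition~\ref{prop:survive} applies w.o.p.\
with $s=0$ and $R=\lceil k^\gamma i^{1/\alpha}\rceil$. As $\gamma$ is arbitrary,
$\nu_{1,i}\succ i^{-\beta}$.

For the upper bound, it suffices to prove $\|y_n\|^2\prec k^{2\gamma}(n+1)^{-\beta}$ for $n\le k$.
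If $n\le k^\gamma$, this follows from $\|y_n\|\le\|y_0\|$. Otherwise, let $\mu=k^\gamma/n$ and let
$P$ project onto the coordinates with $h_j\le\mu$. Then $\operatorname{tr}(P\Sigma)\le C\mu^\beta$,
so $\|Py_0\|^2\prec\mu^\beta$ and $\|Pu_t\|^2\prec\mu^\beta$. Because
$\sum_t(u_t^Ty_t)^2\le\|y_0\|^2$,
\[
\sum_{t<n}\|P\zeta_t\|^2\le2\Big(n\mu^2+\max_{t<n}\|Pu_t\|^2\Big)\|y_0\|^2\prec k^{2\gamma}n^{-\beta}.
\]
For martingale differences $w_t$ in a Hilbert space and $N\ge2$, the inequality of
\citet{burkholder} states that $\E\|\sum w_t\|^N\le(N-1)^N\E(\sum\|w_t\|^2)^{N/2}$. The contraction
$A$ commutes with $P$. Applying this inequality to \eqref{eq:duhamel} at each fixed time, and then
Markov's inequality with $N$ large, gives
\[
\max_{t\le n}\|Py_t\|^2\prec k^{2\gamma}n^{-\beta}.
\]

Let $\tau$ be the first time at which $\|y_t\|^2\le2\|Py_t\|^2$. On $\{\tau\le n\}$ we have
$\|y_n\|^2\le2\|Py_\tau\|^2$, which is the required bound. Before time $\tau$, the conditional
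expected decrease of $\|y_t\|^2$ is $y_t^THy_t\ge\mu\|y_t\|^2/2$. Therefore
\[
\E\big[\|y_n\|^2\mathbf 1_{\tau>n}\big]\le C(1-\mu/2)^n\le Ce^{-k^\gamma/2},
\]
and Markov's inequality completes the proof.
\end{proof}

\begin{theorem}[Scaling law]\label{th:law}
In the Gaussian model, consider the bounds
\begin{equation}\label{eq:law}
\sigma_j^2(Q_p)\le\Lambda\,\phi_p(j)\quad(j\le k),\qquad
\sigma_j^2(Q_p)\ge\phi_p(j)/\Lambda\quad(j\le k/\Lambda).
\end{equation}
\begin{enumerate}
\item[(a)] If $\eta>0$, then w.o.p.\ they hold with $\Lambda=C^p$, simultaneously for all
$1\le p\le\log k$.
\item[(b)] If $\eta=0$ and $p\in\{1,2\}$, then for every $\gamma>0$ they hold w.o.p.\ with
$\Lambda=k^\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Work on the events of Propositions~\ref{prop:gauss} and~\ref{prop:survive}.

\emph{Step 1: from row scales to singular values.} Suppose that $K\ge4^p$ and
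\begin{equation}\label{eq:scales}
\ell_s/K\le\omega_s\le\bar\nu_s\le K\ell_s\qquad(s=p-1,\ p).
\end{equation}
We show that \eqref{eq:law} holds with $\Lambda=K^C$. Since $\|Z_p\|\le1$,
\[
\|Q_p\|^2\le1/\min_i\delta_{p,i}=\omega_{p-1}/\omega_p\le K^2k/r_p .
\]
Also, \eqref{eq:gain} gives $\sigma_j^2(Q_p)\le CK^2kj^{-\alpha}/\ell_p$. These two estimates prove
the upper bound.

Let $R_0=K^{C_1}r_p$ with $C_1$ large. By \eqref{eq:ell} and \eqref{eq:scales}, every integer
$R\in[R_0,k/2]$ is admissible and satisfies the hypothesis of Proposition~\ref{prop:survive} for
$s=p-1$ and all $i$. For such $R$ and a suitable $K'=K^{C_2}$, equations \eqref{eq:rows} and
\eqref{eq:gain} and the arithmetic--geometric mean inequality give
\[
\|Q_pP_R\|_F^2\ge\frac{ckR^{1-\alpha}}{\bar\nu_p}\ge\frac{R\,\phi_p(R)}{K'},\qquad
\|Q_pP_R\|^2\le\frac{C4^pkR^{-\alpha}}{\omega_p}\le K'\phi_p(R).
\]
The matrix $Q_pP_R$ has rank at most $R$. Hence at least $R/(2K'^2)$ of its squared singular values
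are at least $\phi_p(R)/(2K')$, and the same holds for $Q_p$. If $R_0\le k/4$ and
$j\le k/(8K'^2)$, choose $R=\lceil\max\{R_0,2K'^2j\}\rceil$. Then $\phi_p(R)\ge K^{-C}\phi_p(j)$,
and the lower bound follows.

If instead $R_0>k/4$, then $k/r_p\le K^C$, so both $\phi_p(j)$ and $\|Q_p\|^2$ are at most $K^C$.
By \eqref{eq:det}, the geometric mean of the $\sigma_j^2(Q_p)$ is at least
$ck^{1-\alpha}/(K\ell_p)\ge K^{-C}$. This forces $\sigma_j^2(Q_p)\ge K^{-3C}$ for $j\le k/2$, and
the lower bound follows again.

\emph{Step 2: the floored iteration.} Proposition~\ref{prop:scalar} and \eqref{eq:psi} give
$\bar\nu_s\le C^{s+1}\ell_s$. To bound $\omega_{s+1}$ from below, put
$R=\lceil(2C_04^sk/\omega_s)^{1/\alpha}\rceil$. Since $\omega_s\le C$, we have $R\ge\log^3k$. If
$R\le k/2$, Proposition~\ref{prop:survive} applies to every row. Then \eqref{eq:rows} gives
$a_{s+1}\ge cR^{1-\alpha}/\bar\nu_s$, and Proposition~\ref{prop:scalar} gives
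\[
\omega_{s+1}\ge\tfrac\eta2\,\omega_sa_{s+1}\ge c^{s+1}R^{1-\alpha}.
\]
If $R>k/2$, the same bound follows from $\omega_{s+1}\ge(\eta/4)^{s+2}g$ and $g\ge ck^{1-\alpha}$.
In both cases, substituting $R$ and using \eqref{eq:ell} yields
\[
\omega_{s+1}/\ell_{s+1}\ge c^{s+1}(\omega_s/\ell_s)^\beta .
\]
Now $\omega_0\ge\eta a_0/2\ge c$ and $1+\alpha\beta=\alpha$, so induction gives
$\omega_s/\ell_s\ge c^{\alpha(s+1)}$. Thus \eqref{eq:scales} holds with $K=C^p$, which proves (a).

\emph{Step 3: MUD1 and MUD2.} Here $\nu_{s,i}=\|Y_{s,i}m_i\|^2$. We have $\delta_{0,i}\approx1$, and
Proposition~\ref{prop:first} gives $\delta_{1,i}\approx i^{-\beta}$. Hence
$\omega_1(i)\succ i^{-\beta}$. Note that
\[
\alpha(1-\beta^2)=1+\beta,\qquad(\alpha-1)(1-\beta^2)=\beta+\beta^2 .
\]
For every small $\gamma'>0$, Proposition~\ref{prop:survive} therefore applies w.o.p.\ with $s=1$
and $R=\lceil k^{\gamma'}i^{1-\beta^2}\rceil$. It gives $\nu_{2,i}\succ i^{-\beta-\beta^2}$. By the
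upper bound in Proposition~\ref{prop:first}, $\delta_{2,i}=\nu_{2,i}/\nu_{1,i}\succ i^{-\beta^2}$.
Consequently $\omega_s\succ\ell_s$ for $s=0,1,2$.

In the other direction, Proposition~\ref{prop:scalar} and \eqref{eq:psi} give
$a_{s+1}\le Ck^{-\beta}\omega_s^{\beta-1}\prec\ell_{s+1}/\ell_s$ for $s=0,1$. Hence
$\bar\nu_s\le a_0\cdots a_s\prec\ell_s$ for $s\le2$. Thus \eqref{eq:scales} holds w.o.p.\ with
$K=k^{\gamma/C}$, which proves (b).
\end{proof}

The recursion also yields a stopping rule that uses only row norms. Call a $k\times d$ matrix
\emph{$\theta$-white} if it lies within Frobenius distance $\theta\sqrt k$ of a row-orthonormal
matrix.

\begin{corollary}[Number of passes]\label{cor:passes}
Let $\eta>0$, and let $p_\star$ be the first $p\ge1$ with $a_p\ge1-2\eta$.
\begin{enumerate}
\item[(a)] For every $M$ of full row rank, $Q_{p_\star}$ is $\sqrt{8\eta}$-white and
\[
p_\star\le C_\eta\min_{s\ge0}\big(s+1+\log_+(\psi_s/g)\big).
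\]
\item[(b)] If $1/b\le j^\alpha\sigma_j^2(M)/\sigma_1^2(M)\le b$ for all $j$, then
$p_\star=O_{\alpha,\eta,b}(\log\log k)$, whatever the singular vectors and the row order. The same
bound holds w.o.p.\ in the Gaussian model.
\item[(c)] In the Gaussian model, w.o.p., every $p\ge1$ for which $Q_p$ is $\frac12$-white satisfies
\[
p\ge(1-o(1))\frac{\log\log k}{\log(1/\beta)} .
\]
\end{enumerate}
In particular, $p_\star=\Theta(\log\log k)$ w.o.p.\ in the Gaussian model.
\end{corollary}
\begin{proof}
For $1\le p<p_\star$, Proposition~\ref{prop:scalar} gives $\bar\nu_p\le(1-\eta)\bar\nu_{p-1}$. So for
$s\le p<p_\star$,
\[
g\le\bar\nu_p\le(1-\eta)^{p-s}(16/\eta)^{s+1}\psi_s,
\]
which bounds $p_\star$. The matrix $Z=Z_{p_\star}$ is a contraction with
$\|Z\|_F^2\ge(1-2\eta)k$. Its squared distance to its polar factor is
$\sum_j(1-\sigma_j(Z))^2\le2\eta k$. Its squared distance to $Q_{p_\star}$ is at most
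$\sum_i(1-\|z_i\|)^2\le2\eta k$. This proves (a).

The ratio $\psi_s/g$ is invariant under scaling of $M$. In either case of (b) we may thus assume
$\sigma_j^2(M)\le Ckj^{-\alpha}$ and $g\ge ck^{1-\alpha}$, with constants that may depend on $b$.
For $s=\lceil\log\log k/\log(1/\beta)\rceil$ we have $r_s\ge k/e$. Then \eqref{eq:psi} gives
$\psi_s\le Cg$, and (a) applies.

For (c), we may assume $p\le\log k$. A $\frac12$-white matrix has $\sum_j(1-\sigma_j)^2\le k/4$,
and hence $\sigma_{\lceil k/2\rceil}\ge1/4$. Theorem~\ref{th:law}(a) then gives
$1\le C^pk^{-(\alpha-1)\beta^p}$. Thus $\beta^p\log k\le Cp$, and taking logarithms proves the
claim.
\end{proof}

\subsection{One pass as a descent direction}\label{sec:one}

The sorted singular values do not reveal which input directions occupy the plateau, or how useful
the update is. Both questions can be answered for MUD1, the default algorithm. Define the
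\emph{descent value}
\[
\calD(Q)=\operatorname{tr}(MQ^T)/\|Q\| .
\]
Suppose that a loss has gradient $M$ and is $1$-smooth in the spectral norm. If $\calD(Q)>0$, the
smoothness bound guarantees a decrease of $\calD(Q)^2/2$ for the best step along $-Q$. The polar
factor $Q_{\rm polar}$ maximizes $\calD$, with value $\sum_j\sigma_j(M)$. The exact triangular
whitening that MUD approximates is $Q_{\rm chol}=L_{\rm chol}^{-1}M$, where
$MM^T=L_{\rm chol}L_{\rm chol}^T$ is the Cholesky factorization.

\begin{theorem}[Band-pass response and descent value]\label{th:one}
Consider the Gaussian model with $\eta=0$.
\begin{enumerate}
\item[(a)] Uniformly in $j\le k$,
$\ \E\|Q_1e_j\|^2=k^{o(1)}\min\{j^{\alpha-1},\ k^{1+\beta}j^{-\alpha}\}$.
\item[(b)] For each update $Q$ below, $\calD(Q)$ is positive with probability tending to one, and
$\log\calD(Q)/\log k$ converges in probability to the stated exponent.
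\end{enumerate}
\begin{center}\upshape
\begin{tabular}{lcccc}
\toprule
 & $M$ & $Q_1$ (MUD1) & $Q_{\rm chol}$ & $Q_{\rm polar}$\\
\midrule
$1<\alpha\le2$ & $1/2$ & $1/\alpha$ & $(3-\alpha)/2$ & $(3-\alpha)/2$\\
$\alpha\ge2$ & $1/2$ & $1/\alpha$ & $\max\{0,(3-\alpha)/2\}$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
Let $b_t=\E y_t^THy_t=\E\|y_t\|^2-\E\|y_{t+1}\|^2$. Proposition~\ref{prop:first} gives
$\sum_{t\ge n}b_t\le k^{o(1)}(n+1)^{-\beta}$ for $n<k$. Summing over dyadic blocks yields
$\sum_{t<k}(t+1)^\beta b_t\le k^{o(1)}$. For $t<n$ we have $n+1\le2(t+1)(n-t)$, so every
nonnegative sequence $(w_l)$ satisfies
\begin{equation}\label{eq:conv}
\sum_{n<k}(n+1)^\beta\sum_{t<n}w_{n-t}\,b_t\le k^{o(1)}\sum_{l=1}^kl^\beta w_l .
\end{equation}

(a) Put $w_l=j^{-\alpha}(1-h_j)^{2(l-1)}$. By \eqref{eq:H}, \eqref{eq:duhamel} and the orthogonality
of martingale differences,
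\[
w_{n+1}\le\E(e_j^Ty_n)^2\le w_{n+1}+C\sum_{t<n}w_{n-t}\,b_t .
\]
By \eqref{eq:conv}, $\E\sum_ii^\beta(e_j^Tx_i)^2$ therefore equals $\sum_{l\le k}l^\beta w_l$ up to a
factor $k^{o(1)}$. The latter sum is within constant factors of
$j^{-\alpha}\min\{k,j^\alpha\}^{1+\beta}$, which is the claimed expression. Finally,
$\|Q_1e_j\|^2=\sum_i(e_j^Tx_i)^2/\nu_{1,i}$ and $\nu_{1,i}\approx i^{-\beta}$. The exceptional event
changes either expectation by $O(k^{-D})$ for every $D$, which is negligible for $j\le k$.

(b) Write $m_i^Tx_i=m_i^TA^{i-1}m_i+\xi_i$, so that
\begin{equation}\label{eq:split}
\operatorname{tr}(MQ_1^T)=\sum_i\nu_{1,i}^{-1/2}\,m_i^TA^{i-1}m_i+\sum_i\nu_{1,i}^{-1/2}\,\xi_i .
\end{equation}
From \eqref{eq:H} and comparison with integrals,
\[
\operatorname{tr}(A^{l-1}\Sigma)\le Cl^{-\beta},\qquad
\operatorname{tr}(A^{2(l-1)}H\Sigma)\le Cl^{-1-\beta}.
\]
Moreover, $A^{i-1}\succeq cP_R$ for $i\le k$ and $R=\lceil k^{1/\alpha}\rceil$. Hence \eqref{eq:chi}
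gives $k^{-\beta}\prec m_i^TA^{i-1}m_i\prec i^{-\beta}$, and the first sum in \eqref{eq:split} is
$\approx k^{1-\beta/2}$. For the second sum, \eqref{eq:duhamel}, \eqref{eq:H} and \eqref{eq:chi} give
\[
\E\xi_{n+1}^2\le C\sum_{t<n}\E\big[(y_0^TA^{2(n-1-t)}Hy_0)(y_t^THy_t)\big]
\le k^{o(1)}\sum_{t<n}(n-t)^{-1-\beta}b_t+k^{-3}.
\]
By \eqref{eq:conv}, $\E\sum_ii^\beta\xi_i^2\le k^{o(1)}$. For every $\gamma>0$, the Cauchy--Schwarz
and Markov inequalities then bound the second sum in absolute value by $k^{1/2+\gamma}$, with
probability tending to one. Since $\beta<1$, the first sum dominates. Theorem~\ref{th:law}(b) gives
$\|Q_1\|\approx k^{\beta/2}$, so the exponent of $\calD(Q_1)$ is $1-\beta=1/\alpha$.

The other three exponents follow from standard estimates. By Proposition~\ref{prop:gauss},
$\calD(M)=\|M\|_F^2/\|M\|$ has order $\sqrt k$. Next, $\calD(Q_{\rm chol})=\sum_i\|F_im_i\|$, where
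$F_i$ projects onto the orthogonal complement of $m_1,\dots,m_{i-1}$. For $i\le k/2$ and
$R=\lfloor k/2\rfloor$, Weyl's inequality gives $\sigma_R^2(F_i\Sigma^{1/2})\ge k^{-\alpha}$. With
\eqref{eq:chi} and $\|m_1\|\approx1$, this shows
$\calD(Q_{\rm chol})\succ\max\{1,k^{(3-\alpha)/2}\}$. Conversely, Theorem~10.5 of \citet{hmt}, with
target rank and oversampling both equal to $n\ge2$, gives
\[
\E\|F_{2n+1}\Sigma^{1/2}\|_F\le\Big(1+\frac n{n-1}\Big)^{1/2}\Big(\sum_{j>n}j^{-\alpha}\Big)^{1/2}.
\]
Thus $\E\|F_im_i\|\le Ci^{(1-\alpha)/2}$, and summation and Markov's inequality give the matching
upper bound. Lastly, w.o.p.,
\[
\max\{\calD(M),\calD(Q_{\rm chol})\}\le\calD(Q_{\rm polar})\le C\sqrt k\sum_{j\le k}j^{-\alpha/2},
\]
and the two sides have the same exponent.
\end{proof}

\subsection{Algorithmic discussion}

\textbf{Where the update goes:}
By Theorem~\ref{th:one}(a), the energy that MUD1 assigns to the $j$th strongest direction rises
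like $j^{\alpha-1}$, peaks at $j=k^{1/\alpha}$, and then decays like the input. The strongest input
direction receives less energy than a direction at the peak by a factor $k^{\beta+o(1)}$. One pass
thus inverts the leading part of the spectrum. This may be relevant to the report of
\citet{shumaylov} that inverted spectra can train as well as flat ones.

\textbf{When one pass is enough:}
For $1<\alpha<2$, MUD1 has a larger descent exponent than the raw momentum. It trails the polar
factor by
\[
\frac{3-\alpha}2-\frac1\alpha=\frac{(\alpha-1)(2-\alpha)}{2\alpha}\le\frac32-\sqrt2<0.086,
\]
even though its plateau contains a vanishing fraction of the singular values. At $\alpha=2$ all
four exponents coincide. For $\alpha>2$, MUD1 falls below the raw momentum, and exact Cholesky
whitening falls polynomially further. By this measure, completing the triangular whitening helps
when $\alpha<2$ and hurts when $\alpha>2$.

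\textbf{Comparison with Newton--Schulz:}
Any $S$ quintic steps apply an odd polynomial $f$ of degree at most $5^S$ to the singular values of
$M/t$, where $t\ge\|M\|$. Suppose that $|f|\le C$ on $[-1,1]$, as for the usual schemes.
Bernstein's inequality $|f'(x)|\le C5^S(1-x^2)^{-1/2}$ gives $|f(x)|\le C5^S|x|$. On a power-law
input, the output then has Frobenius norm at most $C5^S\|M\|_F/\|M\|\le C5^S$. It can be
$\frac12$-white only if $S\ge\frac12\log_5k-C$. Floored MUD needs exponentially fewer passes by
Corollary~\ref{cor:passes}, and it uses no factorization.

\textbf{Scope:}
The results are asymptotic and assume exact arithmetic. No experiments are reported, and the
constants may decide these comparisons at practical widths. The descent value is a one-step
guarantee and does not determine a training curve.

\section{Conclusions}

On power-law inputs, each MUD pass closes a fraction $1/\alpha$ of the remaining gap between the
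logarithm of the stable rank and $\log k$. This was proved for MUD1 and MUD2, the variants used in
the reported Transformer experiments of \citet{mud}, and for any number of floored passes. The
floored iteration reaches a fixed mean-square whitening accuracy in $\Theta(\log\log k)$ passes. A
single pass acts as a band-pass filter, and its descent value exceeds that of exact Cholesky
whitening when $\alpha>2$.

We have not proved the scaling law for three or more passes without the floor. The missing
ingredient is the uniform upper bound $\nu_{s,i}\prec i^{-\beta-\dots-\beta^s}$ for $s\ge2$, which
would exclude rare rows that shrink much less than the rest. Given that bound, Step~3 in the proof
of Theorem~\ref{th:law} extends to every fixed $p$.

\end{document}
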